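# The Approximation Threshold of Asset-Based Weapon Target Assignment Is 1/d for Every Fixed Bound d ≥ 40 on the Targets per Asset

Claude

*Autonomous unpublished manuscript*

**Abstract** In static asset-based weapon target assignment, defensive weapons are assigned to incoming targets so as to maximize the gain in the expected value of the surviving assets. The objective is monotone but not submodular. Its known greedy guarantee, stated in terms of elemental curvature, decays exponentially with the number of weapons. We show that approximability is governed by the largest number $d$ of targets aimed at one asset. For every fixed $d\ge 40$ and $\varepsilon>0$ we give a deterministic polynomial-time $(\frac1d-\varepsilon)$-approximation. For every fixed $d\ge2$, a $(\frac1d+\varepsilon)$-approximation is NP-hard, even when the elemental curvature is at most $1+\varepsilon$. Unless P = NP, the threshold is therefore exactly $\frac1d$ for each fixed $d\ge40$. For $2\le d<40$ we only place it between $\frac1{d+1}$ and $\frac1d$. The algorithm is a local search whose potential is learned by multiplicative weights and whose moves can repair an unbounded number of assets at once.

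**Keywords** weapon target assignment · non-submodular maximization · elemental curvature · approximation threshold

**Mathematics Subject Classification (2020)** 68W25 · 90C27

## 1 Introduction

### 1.1 Background

An instance of static asset-based Weapon Target Assignment (WTA) has a set $M$ of weapons, a set $N$ of targets and a set $G$ of assets. Asset $k$ has value $w_k\ge0$ and is attacked by the targets in $H_k$, where the sets $H_k$ partition $N$. Weapon $m$ destroys target $n$ with probability $p_{nm}$. A target $n$ that is not destroyed destroys its asset with probability $\pi_n$. These events are independent, and all data are rational.

An *allocation* is a family $S=(S_n)_{n\in N}$ of pairwise disjoint subsets of $M$. We seek an allocation maximizing

$$f(S)=\sum_{k\in G}w_k\Big[\prod_{n\in H_k}\Big(1-\pi_n\prod_{m\in S_n}(1-p_{nm})\Big)-\prod_{n\in H_k}(1-\pi_n)\Big].\tag{1}$$

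This is the expected surviving value minus its value with no defence. An approximation guarantee for $f$ therefore also holds for the expected surviving value itself. We write OPT for the maximum of $f$, and $d$-WTA for the problem restricted to $|H_k|\le d$.

The model was studied by Hosein and Athans (1990), and WTA is NP-hard (Lloyd and Witsenhausen 1986). Most later work concerns exact methods and heuristics; see the survey of Kline et al. (2019) and the recent formulations of Norkin (2026). For $d=1$ the objective is submodular, so the $(1-\frac1e)$-approximation of Vondrák (2008) applies. For $d\ge2$, weapons fired at different targets of one asset are complements.

Wang et al. (2016) treated (1) as a monotone set function under a partition matroid. They introduced the *elemental curvature* $\alpha$, the largest factor by which adding one element can multiply the marginal value of another. For $\alpha>1$ and a matroid of rank $K$, they proved that the greedy algorithm has ratio at least

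$$\Big(1+\frac{\alpha^K(\alpha^K-1)}{K(\alpha-1)}\Big)^{-1}.$$

WTA was their application with $\alpha>1$, and they showed that

$$\alpha\le1+\max_{n,m}\frac{\pi_np_{nm}}{1-\pi_n}.\tag{2}$$

Since $K=|M|$, their guarantee is exponentially small in the number of weapons.

Better bounds can be drawn from combinatorial auctions. Viewed as a bidder for weapons, an asset has a valuation in the class MPH-$d$ of Feige et al. (2015). Their rounding of the configuration linear program achieves $\frac1{d+1}$. The ratio $\frac1d$ is known when valuations are polynomials of degree $d$ with non-negative coefficients (Abraham et al. 2012), and when each bidder wins at most $d$ items (Parekh and Pritchard 2014). Neither result covers WTA, where weapons fired at the same target are substitutes and an asset may use arbitrarily many of them.

On the negative side, $d$-WTA contains weighted $d$-set packing. For large $d$ this rules out the ratio $\frac{12+\varepsilon}{d}$ unless NP ⊆ BPP (Lee et al. 2025).

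### 1.2 Main Contributions

Our main result, Theorem 2, is a deterministic polynomial-time $(\frac1d-\varepsilon)$-approximation for $d$-WTA, for every fixed $d\ge40$ and $\varepsilon>0$. It places no restriction on the values or probabilities. Theorem 3 shows that $\frac1d+\varepsilon$ is NP-hard for every fixed $d\ge2$, even with elemental curvature arbitrarily close to 1. We have not optimized the constant 40, and the degree of the running time depends on $d$ and $\varepsilon$.

We first analyse plain local search, which gives $\frac1{d+1}-\varepsilon$ for every fixed $d$ (Theorem 1). The extra 1 in the denominator comes from assets that are defended both by the local optimum and by the global optimum. Two ideas remove it.

1. *Repairs.* If an asset has comparable values in both solutions, its optimal weapons can replace weapons that another asset takes from it. One asset may take weapons from arbitrarily many others, so a single move must make arbitrarily many repairs. We find such moves by an inner local search.
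2. *A learned potential.* Repairs leave a surplus when an asset's current value is comparable to or larger than its optimal value. A deficit remains when the current value is much smaller. Given a distribution for the optimal value, an antisymmetric correction to the objective balances the two on average. Multiplicative weights supplies the distributions.

Several tools come from earlier work. Filmus and Ward (2012) used local search on a modified objective for submodular maximization. Our inner search discounts a benefit against a linear cost, as in Sviridenko et al. (2017) and Nikolakaki et al. (2021). Lemma 1 is the standard trimming method, which goes back to Ibarra and Kim (1975). The hardness proof adapts an argument of Cardinal and Dumeunier (2008), who applied the set systems of Feige et al. (2004) to sums of powers of part sizes.

### 1.3 Preliminaries

Throughout, $d$ is fixed and $x_+=\max(x,0)$. We fix a small constant $\delta\le\frac12$ with $1/\delta$ an integer. By adding targets with $\pi_n=0$ and $p_{nm}=0$, we assume that $|H_k|=d$ for all $k$. We set $\eta=\delta/|N|$.

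**Exponents.** Multiplying all $p_{nm}$ by $1-\delta$ lowers $f$ by at most a factor $(1-\delta)^d$, so we assume $p_{nm}<1$. Put

$$a_{nm}=-\ln(1-p_{nm}),\qquad a_n(A)=\sum_{m\in A}a_{nm},\qquad g(x)=1-e^{-x}.$$

A set $A$ of weapons destroys target $n$ with probability $g_n(A)=g(a_n(A))$. By concavity, $g(cx)\ge cg(x)$ for $c\in[0,1]$.

**Asset functions.** The $k$th term of (1) is $v_k(S)=F_k((g_n(S_n))_{n\in H_k})$, where

$$F_k(t)=w_k\Big[\prod_{n\in H_k}(1-\pi_n+\pi_nt_n)-\prod_{n\in H_k}(1-\pi_n)\Big]=\sum_{\emptyset\ne J\subseteq H_k}c_J\,t^J .$$

Here $t^J=\prod_{n\in J}t_n$ and $c_J\ge0$. Hence $0\le t_n\partial_nF_k(t)\le F_k(t)$. Moreover, if $t'_n\ge(1-\theta_n)t_n$ with $\theta_n\in[0,1]$, then

$$F_k(t')\ge F_k(t)-\sum_{n\in H_k}\theta_n\,t_n\partial_nF_k(t).\tag{3}$$

**Moves.** For an allocation $R$, let $R^k=\bigcup_{n\in H_k}R_n$ and $\bar R=\bigcup_{n\in N}R_n$. *Inserting* $R$ into $S$ gives the allocation

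$$(S\oplus R)_n=R_n\cup(S_n\setminus\bar R).$$

A *$q$-move* from $S$ is an allocation $T$ with $T_n\subseteq S_n$ for all targets $n$ except those of at most $q$ assets.

**The optimum.** Let $O$ be an optimal allocation that assigns every weapon, and let $O[k]$ agree with $O$ on $H_k$ and be empty elsewhere. For the current allocation $S$, write

$$s_n=g_n(S_n),\qquad o_n=g_n(O_n),\qquad V_k=v_k(S),\qquad Z_k=v_k(O).$$

**Arithmetic.** We describe the algorithms with real numbers. Every step tolerates an inverse-polynomial error, so polynomially many bits suffice.

## 2 The Bound $1/(d+\zeta)$

**Lemma 1** *Fix $c$. Suppose that $\nu$ finite lists of options are given, each option having a real profit and a load in $\mathbb R_+^c$. A selection takes one option from each list, and profits and loads add. For $\xi\in(0,1)$ one can compute a family of selections with the following property: every selection is matched by a member with at least the same profit and at least $1-\xi$ times its load in each coordinate. The time is polynomial in the total length of the lists, in $1/\xi$, and in the logarithm of the largest ratio between positive load entries.*

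*Proof* Process the lists in order, extending every stored partial selection by every option. Classify the results by which load coordinates vanish and by the integer part of $\log_{1+\xi/\nu}$ of each other coordinate. From each of these polynomially many classes, store one selection of largest profit. By induction, after $i$ lists every partial selection is matched with load factor $(1+\xi/\nu)^{-i}\ge1-\xi$. ∎

Applied to one asset at a time, Lemma 1 estimates $\max_{k,S}v_k(S)$ within a factor 2. If this maximum is zero the problem is trivial. Otherwise we scale the values $w_k$ so that

$$v_k(S)\le1\ \text{ for all }k,S,\qquad \mathrm{OPT}\ge\tfrac12 .$$

A *potential* is a function $\Phi(S)=\sum_k\psi_k(v_k(S))$, where each $\psi_k$ is efficiently computable, non-decreasing and 2-Lipschitz, with $\psi_k(0)=0$.

**Lemma 2** *For fixed $q$, one can find in polynomial time a $q$-move whose potential is within $\eta/2$ of that of the best $q$-move.*

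*Proof* Try every set of at most $q$ assets, and call their targets receivers. For each other asset $l$, apply Lemma 1 to the weapons of $S^l$. Each weapon stays or goes to a receiver, and the load records the exponents of the receivers and of the targets in $H_l$.

Regard the resulting family as a single list. The profit of an option is $\psi_l$ of the value that $l$ retains, and its load consists of the exponents sent to the receivers. Give each remaining weapon a list with one option per receiver, and apply Lemma 1 to all these lists.

Every exponent of the best move is preserved up to a factor $(1-\xi)^2$. By (3), the potential falls short by at most $4d\xi|G|$. Take $\xi=\eta/(8d|G|)$. ∎

We next put prices on the weapons of $S$. For each asset $k$, let $L_k\ge0$ satisfy

$$\psi_k(V_k)-\psi_k(v)\le L_k(V_k-v)\qquad(0\le v\le V_k).\tag{4}$$

For $n\in H_k$ and $A\subseteq M$, define

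$$W_n=s_n\partial_nF_k(s),\qquad\theta_n(A)=\frac{a_n(S_n\cap A)}{a_n(S_n)},\qquad r_n(A)=\min\Big(1,\frac{g_n(A)}{s_n}\Big).$$

If $s_n=0$, then $W_n=0$, and we set $\theta_n\equiv0$ and $r_n\equiv1$. The *price* of $A$ is the additive function

$$y(A)=\sum_kL_k\sum_{n\in H_k}W_n\theta_n(A).$$

**Lemma 3** *(i) For every allocation $T$ and asset $l$,*

$$\psi_l(v_l(T))\ge\psi_l(V_l)-L_l\sum_{n\in H_l,\ s_n>0}W_n\Big(1-\frac{g_n(T_n)}{s_n}\Big)_+ .$$

*(ii) For every asset $k$ and allocation $R$, inserting $R$ into $S$ lowers $\sum_{l\ne k}\psi_l(v_l)$ by at most $y(\bar R\setminus S^k)-b(R)$, where*

$$b(R)=\sum_{n\notin H_k}b_n(R),\qquad b_n(R)=y(S_n\cap R^k)\,r_n(R_n).$$

*Proof* For (i), replace each $g_n(T_n)$ by $\min(g_n(T_n),s_n)$ and apply (3) and (4).

For (ii), let $n\notin H_k$ have $s_n>0$, and put $\theta=\theta_n(\bar R)$. The set $S_n\setminus\bar R$ is disjoint from $R_n$ and destroys $n$ with probability at least $(1-\theta)s_n$. The new probability $t$ therefore satisfies

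$$t\ge(1-\theta)s_n+\big(1-(1-\theta)s_n\big)g_n(R_n)\ge(1-\theta)s_n+\theta g_n(R_n).$$

Thus $(1-t/s_n)_+\le\theta(1-r_n(R_n))$. The loss charged to $n$ in (i) is at most $y(S_n\cap\bar R)-b_n(R)$. Sum over $n$. ∎

**Theorem 1** *Fix $d\ge1$ and $\varepsilon>0$. Suppose that in some optimal allocation, for each asset with $d$ targets, the probability that all $d$ are destroyed is at most $\zeta\in[0,1]$. Then local search with 1-moves gives a $(\frac1{d+\zeta}-\varepsilon)$-approximation for $d$-WTA in polynomial time. In particular, it always gives $\frac1{d+1}-\varepsilon$.*

*Proof* Take $\psi_k(v)=v$ and $L_k=1$. By repeated use of Lemma 2, find an allocation $S$ that no 1-move improves by more than $\eta$. The argument below works for any comparison allocation, so let $O$ be the one in the statement.

Consider the 1-move $S\oplus O[k]$, and put $s'_n=g_n(S_n\setminus O^k)$ for $n\in H_k$. All targets in $J\subseteq H_k$ are destroyed if the retained weapons destroy them all or the new weapons do. This has probability at least $(s')^J+o^J-s^Jo^J$. Also, $F_k(s')\ge V_k-y(O^k\cap S^k)$ by (3). Lemma 3(ii) now gives

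$$Z_k\le y(O^k)+\sum_{J\subseteq H_k}c_Js^Jo^J+\eta .$$

Sum over $k$, using $y(M)=\sum_J|J|c_Js^J$ and $|J|+o^J\le d+\zeta$. We obtain $f(O)\le(d+\zeta)f(S)+\delta$, which proves the claim for small $\delta$. ∎

## 3 The Bound $1/d$

In this section $d\ge40$, and

$$\lambda=1-\frac1{d-1},\qquad\Lambda=1+\frac1{d-1},\qquad q=1+\frac d{\delta^2}.$$

**The potential.** For $v,z\ge0$, let $h(v,z)$ be the median of $-v$, $v-z$ and $z$. Explicitly,

$$h(v,z)=\begin{cases}-v,&v\le z/2,\\ v-z,&z/2\le v\le2z,\\ z,&v\ge2z.\end{cases}$$

Note that $h(v,z)=-h(z,v)$. Define also

$$\ell(V,z)=\begin{cases}-1,&z\ge2V,\\ \min(1,2z/V),&z<2V,\end{cases}\qquad B(V,z)=\begin{cases}0,&z\ge2V,\\ \min(V,2z),&z<2V.\end{cases}$$

Given a finitely supported distribution $\mu$ on $[0,1]$, put

$$\psi(v)=v+\frac{\mathbb E_{z\sim\mu}\,h(v,z)}{d-1},\qquad L(V)=1+\frac{\mathbb E_{z\sim\mu}\,\ell(V,z)}{d-1},\tag{5}$$

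$$\Gamma(V,z)=z+dL(V)V-(\psi(z)-\psi(V))_+-2\Lambda B(V,z).\tag{6}$$

**Lemma 4** *We have $\psi(0)=0$. All slopes of $\psi$ and all values of $L$ lie in $[\lambda,\Lambda]$, and $\psi(V)-\psi(v)\le L(V)(V-v)$ for $0\le v\le V$. Moreover, for every $V\ge0$,*

$$\mathbb E_{z\sim\mu}\,\Gamma(V,z)\le dV.$$

*Proof* We have $h(0,z)=0$ and $|\ell|\le1$, and $h$ is 1-Lipschitz in $v$. This gives the first assertions.

For the inequality involving $L(V)$, it suffices to show $h(V,z)-h(v,z)\le\ell(V,z)(V-v)$. This is an equality if $V\le z/2$, and it follows from the Lipschitz bound if $z/2<V\le2z$. If $V>2z$, the left side is at most $(2z-v)_+\le\frac{2z}V(V-v)$.

Since $h$ is antisymmetric, its expectation at two independent samples of $\mu$ is zero. Thus $\mathbb E\psi(z)=\mathbb Ez$. Also,

$$(\psi(z)-\psi(V))_+=\psi(z)-\psi(\min(z,V))\ge\psi(z)-\Lambda\min(z,V).$$

As $\frac d{d-1}=\Lambda$, it follows that

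$$\mathbb E\,\Gamma(V,z)\le dV+\Lambda\,\mathbb E\big[V\ell(V,z)+\min(z,V)-2B(V,z)\big].$$

The bracket is zero if $z\ge2V$. Otherwise it equals $\min(z,V)-\min(2z,V)\le0$. ∎

For now, fix a distribution $\mu_k$ for each asset. It determines $\psi_k$ and $\Gamma_k$ by (5) and (6). The prices use the number $L_k=L(V_k)$ given by (5) for $\mu_k$. In the analysis we write

$$\gamma_k=\psi_k(Z_k)-\psi_k(V_k),\qquad r_n=r_n(O_n).$$

**Plans.** We now construct the moves with many repairs. Take a grid consisting of 0 and a geometric progression of ratio $(1-\delta^2)^{-1}$ that covers all possible positive values of $a_n(A)$. A *guess* consists of:

- an asset $k$;
- grid values $\hat a_j$, for $j\in H_k$, such that $\hat Z:=F_k((g(\hat a_j))_j)\le1$;
- disjoint sets $E_j$, for $j\in H_k$, of at most $2/\delta^2$ weapons each.

There are polynomially many guesses. A guess is *correct* if, for all $j\in H_k$,

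$$(1-\delta^2)a_j(O_j)\le\hat a_j\le a_j(O_j),\qquad E_j=\{m\in O_j:a_{jm}>\delta^2\hat a_j\}.$$

Every asset has a correct guess.

A *plan* for a guess is an allocation $R$ such that, for $j\in H_k$, we have $E_j\subseteq R_j$ and $a_{jm}\le\delta^2\hat a_j$ for all $m\in R_j\setminus E_j$. The sets $R_n$ with $n\notin H_k$ are the repairs. We say that the weapons of $R_n$ have *label* $n$, and that the weapons outside $\bar R$ have label 0.

Put $\chi(x)=(1-x)_+^2$ and, with $b$ as in Lemma 3,

$$Q(R)=\frac{\hat Z}\delta\sum_{j\in H_k,\ \hat a_j>0}\chi\Big(\frac{a_j(R_j)}{\hat a_j}\Big),\qquad\Omega(R)=\tfrac13b(R)-y(\bar R)-Q(R).$$

**The inner search.** We improve $\Omega$ using a linear estimate of the damage done to existing repairs. Given $R$, define weights for each $n\notin H_k$ by

$$u(m)=y(\{m\})\,r_n(R_n)\quad(m\in S_n\cap R^k),\qquad u(m)=b_n(R)\frac{a_{nm}}{a_n(R_n)}\quad(m\in R_n),$$

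reading $0/0$ as 0. All other weights are zero. These sets of weapons are pairwise disjoint, and $u(M)\le2b(R)$.

The quantity $r_n(R_n)$ is a non-negative, non-decreasing concave function of $a_n(R_n)$. Hence relabelling any set of weapons lowers $b_n$ by at most the weight of the relabelled weapons in $(S_n\cap R^k)\cup R_n$.

Let $n\in(N\setminus H_k)\cup\{0\}$, and set $b_0\equiv0$. A plan $R'$ is an *$n$-neighbour* of $R$ if every relabelled weapon receives a label in $H_k\cup\{0,n\}$. If $C$ is the set of relabelled weapons, put

$$\mathrm{gain}_n(R')=\tfrac13\big[b_n(R')-b_n(R)-u(C)\big]-\big[y(\bar R')-y(\bar R)\big]-\big[Q(R')-Q(R)\big].\tag{7}$$

By the preceding paragraph, $\mathrm{gain}_n(R')\le\Omega(R')-\Omega(R)$.

Lemma 1 maximizes (7) up to any inverse-polynomial additive error. Each weapon has a list of permitted labels, and the terms in $u(C)$ and $y(\bar R')$ form the profit. The remaining terms are non-decreasing in the at most $d+2$ loads $a_j(R'_j)$, $a_n(R'_n)$ and $y(S_n\cap R'^k)$. Scaling these loads by $1-\xi$ changes them by $O(d\xi/\delta)$.

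Let $\eta'=\eta/(|M|+|N|)$. Start from the plan consisting of the sets $E_j$. Maximize (7) for each $n$ with error $\eta'/2$, and move to a neighbour whenever the gain found exceeds $\eta'/2$. Since $|\Omega|=O(|N|/\delta)$, the search stops in polynomial time. At its final plan, every gain is at most $\eta'$.

**Lemma 5** *Let $R$ be the final plan for a correct guess for asset $k$, and let $I\subseteq N\setminus H_k$. There is $I'\subseteq I$ with $|I\setminus I'|\le d/\delta^2$ such that*

$$\Phi(S\oplus R)-\Phi(S)\ge\gamma_k-y(O^k)+\sum_{n\in I'}\Big(\tfrac13y(S_n\cap O^k)r_n-y(O_n)\Big)-19d\delta Z_k-\eta .$$

*Proof* Call $D\subseteq M$ *light* if

$$a_j\big(D\cap(R_j\triangle O_j)\big)\le\delta^2\big(a_j(R_j)+a_j(O_j)\big)\qquad\text{for all }j\in H_k .$$

Every single weapon is light, because $E_j\subseteq R_j\cap O_j$. The sets $D_n=(S_n\cap O^k)\cup O_n$, $n\in I$, are pairwise disjoint, so at most $d/\delta^2$ of them are not light. Let $I'$ index the light ones.

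Let $R^*$ agree with $O$ on $H_k\cup I'$ and be empty elsewhere. Partition $M$ into the sets $D_n$, $n\in I'$, and singletons. For each part, give its weapons their labels in $R^*$ and leave the rest of $R$ unchanged. This produces an $n$-neighbour for the part $D_n$ and a 0-neighbour for each other part. The gains of these neighbours sum to at most $\eta$. We bound the three brackets of (7) in this sum.

For the part $D_n$, the new value of $b_n$ is at least $y(S_n\cap O^k)r_n$. Since $u(M)\le2b(R)$, the first brackets sum to at least

$$\sum_{n\in I'}y(S_n\cap O^k)r_n-3b(R).$$

The second brackets sum to exactly $y(\bar R^*)-y(\bar R)$.

For the third, fix $j$ with $\hat a_j>0$. Put $x=a_j(R_j)/\hat a_j$ and $x^*=a_j(O_j)/\hat a_j\in[1,\frac43]$. The changes $\Delta_D$ of $x$ caused by the parts $D$ satisfy

$$\sum_D\Delta_D=x^*-x,\qquad\sum_D|\Delta_D|\le x+x^*,\qquad|\Delta_D|\le\delta^2(x+x^*).$$

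If $x<2$, we use $\chi(x+\Delta)\le\chi(x)+\chi'(x)\Delta+\Delta^2$, convexity, and $\chi(x^*)=0$ to get

$$\sum_D\big[\chi(x+\Delta_D)-\chi(x)\big]\le\chi'(x)(x^*-x)+16\delta^2\le-\chi(x)+16\delta^2 .$$

If $x\ge2$, then every $x+\Delta_D$ exceeds 1, and the same bound is trivial. So the third brackets sum to at most $-Q(R)+16d\delta Z_k$. Altogether,

$$b(R)-y(\bar R)-Q(R)\ge\tfrac13\sum_{n\in I'}y(S_n\cap O^k)r_n-y(\bar R^*)-16d\delta Z_k-\eta .\tag{8}$$

It remains to bound the value of asset $k$. Let $\xi_j=(1-a_j(R_j)/\hat a_j)_+$, with $\xi_j=0$ if $\hat a_j=0$. By (3),

$$v_k(S\oplus R)\ge\hat Z\Big(1-\sum_j\xi_j\Big),\qquad(1-d\delta^2)Z_k\le\hat Z\le Z_k .$$

Since $\psi_k$ is 2-Lipschitz and $2\xi_j\le\xi_j^2/\delta+\delta$, we get

$$\psi_k(v_k(S\oplus R))\ge\psi_k(Z_k)-Q(R)-3d\delta Z_k .$$

Combine this with Lemma 3(ii), inequality (8), and $y(\bar R^*)=y(O^k)+\sum_{n\in I'}y(O_n)$. ∎

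**The outer search.** Given $S$, compute the $q$-move of Lemma 2, and compute $S\oplus R$ for the final plan $R$ of every guess. If one of these raises $\Phi$ by more than $\eta/2$, move to it and repeat. As $0\le\Phi\le2|G|$, this takes polynomial time. We call the resulting allocation *stable*. Neither a $q$-move nor the insertion of a final plan raises its potential by more than $\eta$.

Let $S$ be stable, and define

$$\sigma_k=y(O^k)-(\gamma_k)_+,\qquad\tau_k=L_k\Big(dV_k-\sum_{n\in H_k}W_n\Big)\ge0 .$$

Let $\sigma=\sum_k\sigma_k$ and $\tau=\sum_k\tau_k$. Because $O$ assigns every weapon,

$$\sigma+\tau=\sum_k\big[dL_kV_k-(\gamma_k)_+\big].\tag{9}$$

We show that the assets in $\mathcal A=\{k:0<Z_k<2V_k\}$ force this quantity to be large. Let $N_{\mathcal A}$ be the set of their targets with $W_n>0$, and put

$$P=\sum_{k\in\mathcal A}y(O^k),\qquad B=\sum_kB(V_k,Z_k)=\sum_{k\in\mathcal A}\min(V_k,2Z_k).$$

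We write $X\lesssim Y$ if $X\le Y+C\delta\,\mathrm{OPT}$ for a constant $C$ depending only on $d$. This absorbs errors of order $\eta$ per target, since $\eta|N|\le2\delta\,\mathrm{OPT}$.

**Lemma 6** *We have $\sigma_k\ge-\eta$ for all $k$, and*

$$\lambda\sum_{n\in N_{\mathcal A}}W_nr_n\lesssim6\sigma+\Big(4+\frac{2\Lambda}\lambda\Big)P .$$

*Proof* For $n\in N_{\mathcal A}$, the numbers $\theta_n(O^k)$, $k\in G$, sum to 1. Let $\theta_n^*$ be the largest of them, attained at the asset $k(n)$. Then

$$r_n\le r_n(1-s_n)+s_n(1-\theta^*_n)+r_n\theta_n^* .\tag{10}$$

Each of the three terms is controlled by a different move.

*(a) Reinforcing one target.* Let $n\in N_{\mathcal A}\cap H_k$ and $\kappa=r_n(1-s_n)\le1$. Move the weapons of $O_n$ to $n$. Target $n$ is then destroyed with probability at least

$$(1-\theta_n(O_n))s_n+(1-s_n)o_n\ge(1-\theta_n(O_n))(1+\kappa)s_n .$$

Each other $j\in H_k$ is destroyed with probability at least $(1-\theta_j(O_n))s_j$.

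Apply (3) at the point obtained from $s$ by multiplying $s_n$ by $1+\kappa$. At that point $F_k=V_k+\kappa W_n$, and each $t_j\partial_jF_k$ is at most $2W_j$. So the new value of $k$ is at least $V_k+\kappa W_n-2y(O_n\cap S^k)/\lambda$. The other assets lose at most $y(O_n\setminus S^k)$ in potential. Stability gives $\lambda\kappa W_n\le\frac{2\Lambda}\lambda y(O_n)+\eta$, and hence

$$\lambda\sum_{n\in N_{\mathcal A}}W_nr_n(1-s_n)\lesssim\frac{2\Lambda}\lambda P .\tag{11}$$

*(b) Using concavity.* Let $x>0$. The function $\theta\mapsto\frac{e^{\theta x}-1}{\theta(e^x-1)}$ is convex and equals 1 at $\theta=1$. Its limit at 0 is $\frac x{e^x-1}\le e^{-x/2}\le1-\frac{g(x)}2$. Therefore, for $\theta\in[0,1]$,

$$1-\frac{g((1-\theta)x)}{g(x)}=\frac{e^{\theta x}-1}{e^x-1}\le\theta-\frac{g(x)}2\,\theta(1-\theta).$$

Apply this and Lemma 3(i) to the assets other than $k$ in the 1-move $S\oplus O[k]$. Asset $k$ gains at least $\gamma_k$, with no charge for the weapons in $S^k$. If $\gamma_k>0$, stability yields

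$$\sigma_k+\eta\ge\frac\lambda2\sum_{n\in N}W_ns_n\,\theta_n(O^k)\big(1-\theta_n(O^k)\big).$$

If $\gamma_k\le0$, the same inequality holds because $\sigma_k=y(O^k)$. In particular $\sigma_k\ge-\eta$. Summing over $k$ gives

$$\lambda\sum_{n\in N_{\mathcal A}}W_ns_n(1-\theta_n^*)\lesssim2\sigma .\tag{12}$$

*(c) Repairing.* For $n\in N_{\mathcal A}$ put $b_n^*=y(S_n\cap O^{k(n)})r_n\ge\lambda W_nr_n\theta^*_n$. The targets with $n\in H_{k(n)}$ contribute at most $P$ to $\sum b^*_n$. To bound the others, fix $k$ and let $I=\{n\in N_{\mathcal A}\setminus H_k:k(n)=k\}$.

If $\gamma_k\le0$, then $\sum_{n\in I}b_n^*\le y(O^k)=\sigma_k$. If $\gamma_k>0$, then Lemma 5 and stability give

$$\sum_{n\in I'}\big(\tfrac13b_n^*-y(O_n)\big)\le\sigma_k+19d\delta Z_k+2\eta .$$

Inserting the restriction of $O$ to $H_k\cup(I\setminus I')$ is a $q$-move. Lemma 3(ii) therefore also gives

$$\sum_{n\in I\setminus I'}\big(b_n^*-y(O_n)\big)\le\sigma_k+\eta .$$

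For either sign of $\gamma_k$, we conclude that

$$\sum_{n\in I}b^*_n\le4\sigma_k+3\sum_{n\in I}y(O_n)+57d\delta Z_k+7\eta .$$

Summing over $k$ and adding the targets with $n\in H_{k(n)}$, we obtain

$$\lambda\sum_{n\in N_{\mathcal A}}W_nr_n\theta_n^*\lesssim4\sigma+4P .\tag{13}$$

The lemma follows from (10)–(13). ∎

**Lemma 7** *For every $k\in\mathcal A$,*

$$\lambda(d-2)\min(V_k,2Z_k)\le\lambda\sum_{n\in H_k}W_nr_n+y(O^k)+\tau_k+\eta .$$

*Proof* Write $V=V_k$ and $Z=Z_k$, both positive. For $n\in H_k$ put $\beta_n=W_n/V\in[0,1]$ and $\theta_n=\theta_n(O^k)$. Let

$$X=\sum_{n\in H_k}(1-\beta_n+\beta_nr_n)+\frac{y(O^k)+\eta}{\lambda V}.$$

The right side of the lemma is at least $\lambda VX$. It suffices to prove $X\ge(d-2)\rho$, where $\rho=\min(1,2Z/V)$.

Let $Y=v_k(S\oplus O[k])\ge Z$. Stability and Lemma 3(ii) give

$$\ln\frac YV\le\frac{Y-V}V\le\frac{y(O^k\setminus S^k)+\eta}{\lambda V}.\tag{14}$$

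For a lower bound on $Y$, put

$$\varphi_n(t)=1-\pi_n+\pi_nt,\qquad F_0=w_k\prod_{n\in H_k}\varphi_n(0),\qquad\omega_n=\frac{\pi_ns_n}{\varphi_n(s_n)}.$$

Here $\varphi_n(s_n)$ and $\varphi_n(o_n)$ are positive because $V,Z>0$. We have $W_n=\omega_n(V+F_0)$, so $\beta_n-\omega_n=\omega_nF_0/V\ge0$. These differences sum to at most 1. This is clear if $F_0=0$, and otherwise

$$\frac V{F_0}=\prod_n\Big(1+\frac{\pi_ns_n}{1-\pi_n}\Big)-1\ge\sum_n\omega_n .$$

After the move, target $n$ is destroyed with probability $t_n\ge\max(o_n,(1-\theta_n)s_n)$. The inequality $\ln(x'/x)\ge(x'-x)/x'$ gives

$$\ln\frac{\varphi_n(t_n)}{\varphi_n(o_n)}\ge\omega_n(1-\theta_n-r_n)_+ .$$

Consequently,

$$\ln\frac YZ\ge\ln\frac{Y+F_0}{Z+F_0}\ge\sum_n\omega_n(1-\theta_n-r_n)_+\ge\sum_n\beta_n(1-r_n)-\frac{y(O^k\cap S^k)}{\lambda V}-1 .$$

Together with (14), this shows

$$X\ge d-1+\ln(Z/V).\tag{15}$$

Suppose first that $X\ge1$. The claim is immediate if $\rho\le\frac1{d-2}$. Otherwise (15) gives $X\ge d-2+\ln\rho\ge(d-2)\rho$. The last inequality holds at $\rho=\frac1{d-2}$ and at $\rho=1$, and hence between them by concavity.

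Suppose now that $X<1$. Then $r_n\le1-\beta_n+\beta_nr_n\le X<1$, so $s_n>0$ and $r_n=o_n/s_n$ for all $n\in H_k$. Choose a non-empty $J\subseteq H_k$ with probability $c_Js^J/V$. Then $\Pr[n\in J]=\beta_n$, so $\Pr[|J|=1]\le\mathbb E[d-|J|]\le X$. Hence

$$\frac ZV=\mathbb E\prod_{n\in J}r_n\le X\Pr[|J|=1]+X^2\le2X^2 .$$

By (15) we also have $Z/V\le e^{2-d}$. Taking the geometric mean of the two bounds gives $Z/V\le\sqrt2\,e^{1-d/2}X\le X/(2d)$. Thus $X\ge d\rho$. ∎

**Lemma 8** *For any distributions $\mu_k$, every stable allocation satisfies*

$$\mathrm{OPT}\lesssim\sum_k\Gamma_k(V_k,Z_k).$$

*Proof* For $d\ge40$ we have $\lambda(d-2)\ge37$, $\Lambda\le1.03$ and $5+2\Lambda/\lambda\le7.2$. Lemmas 6 and 7 give

$$37B\lesssim6\sigma+\tau+7.2P .$$

For $k\in\mathcal A$ we have $(\gamma_k)_+\le\Lambda(Z_k-V_k)_+\le\Lambda\min(V_k,2Z_k)$. Since $\sigma_k\ge-\eta$ for all $k$, it follows that $P\lesssim\sigma+\Lambda B$. Hence

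$$37B\lesssim13.2(\sigma+\tau)+7.5B .$$

As $29.5/13.2>2.2>2\Lambda$, we obtain $2\Lambda B\lesssim\sigma+\tau$. Finally, (6) and (9) give

$$\sum_k\Gamma_k(V_k,Z_k)=\mathrm{OPT}+\sigma+\tau-2\Lambda B .\qquad∎$$

**The algorithm.** Lemma 8 bounds $\sum_k\Gamma_k$ from below at the unknown values $Z_k$. Lemma 4 bounds each $\Gamma_k$ from above on average over $\mu_k$. We connect them with the following guarantee of the multiplicative weights method (Arora et al. 2012).

In each round, the method deterministically chooses a distribution on $\nu$ actions. It is then shown a payoff in $[-C,C]$ for every action, and these payoffs may depend on its choices so far. After $O(C^2\eta^{-2}\ln\nu)$ rounds, its average expected payoff is at least the average payoff of any fixed action minus $\eta$.

We run one copy of the method for each asset, with actions $\{0,\eta,2\eta,\dots,1\}$. Round $i$ has three steps.

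1. Obtain the distributions $\mu_k^i$, and form $\psi^i_k$ and $\Gamma^i_k$ by (5) and (6).
2. Run the outer search to obtain a stable allocation $S^{(i)}$.
3. In the copy for asset $k$, give action $z$ the payoff $\Gamma^i_k(v_k(S^{(i)}),z)$, which lies in $[-2d,2d]$.

After $O(d^2\eta^{-2}\ln(1/\eta))$ rounds, return the allocation $S^{(i)}$ with the largest value of $f$.

**Theorem 2** *For every fixed $d\ge40$ and $\varepsilon>0$, and a sufficiently small constant $\delta$, this algorithm is a deterministic polynomial-time $(\frac1d-\varepsilon)$-approximation for $d$-WTA.*

*Proof* There are polynomially many rounds, and each takes polynomial time.

Let $z_k$ be $Z_k$ rounded up to a multiple of $\eta$. Raising $z$ by at most $\eta$ raises $B(V,z)$ by at most $2\eta$, so it lowers $\Gamma(V,z)$ by at most $5\Lambda\eta$. Write $V^i_k=v_k(S^{(i)})$, and let $\operatorname{avg}_i$ denote the average over rounds. Lemma 8, the multiplicative weights guarantee and Lemma 4 give, in turn,

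$$\mathrm{OPT}\lesssim\operatorname{avg}_i\sum_k\Gamma_k^i(V_k^i,z_k)\lesssim\operatorname{avg}_i\sum_k\mathbb E_{z\sim\mu_k^i}\Gamma_k^i(V_k^i,z)\le d\cdot\operatorname{avg}_if(S^{(i)}).$$

The output therefore has value at least $(1-C\delta)\mathrm{OPT}/d$, where $C$ depends only on $d$. Choose $\delta$ small enough to cover this error and the perturbation in Section 1.3. ∎

## 4 Optimality of the Bound $1/d$

We use the following result of Feige et al. (2004), in the form applied by Cardinal and Dumeunier (2008, proof of Theorem 3).

**Lemma 9** *Fix $c,\xi>0$. Given an integer $t$ and a family of subsets of a set $U$, each of size $|U|/t$, it is NP-hard to distinguish between two cases.*

- *Yes: some $t$ of the sets partition $U$.*
- *No: for every $i\le ct$, any $i$ of the sets cover at most a fraction $1-(1-1/t)^i+\xi$ of $U$.*

**Theorem 3** *For every fixed $d\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $d$-WTA within $\frac1d+\varepsilon$, even if the elemental curvature of $f$ is at most $1+\varepsilon$. The same ratio is NP-hard on instances with all $\pi_n=1$, where $f$ equals the expected surviving value.*

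*Proof* Apply Lemma 9 with a small rational $\xi$ and $c=\ln(1/\xi)$. The bound in the No case then holds for all $i$, since it is at least 1 when $i>ct$. We may assume $t\ge1/\xi$, because smaller $t$ can be decided by enumeration. By replicating elements, we may also assume that the common size $\nu$ of the sets is at least $\xi^{-2}$.

The weapons are the pairs in $U\times\{1,\dots,d\}$. Each set $A$ of the family is an asset of value 1, with targets $(A,1),\dots,(A,d)$. Weapon $(u,j)$ destroys $(A,j)$ with probability $\xi/\nu$ if $u\in A$. All other $p_{nm}$ are zero.

Set every $\pi_n$ to $1-\xi^2$. By (2), $\alpha\le1+\xi$. The estimates below also hold when every $\pi_n$ is 1, which will give the second assertion.

Given an allocation, let $x_{A,j}$ be the fraction of $A\times\{j\}$ assigned to $(A,j)$. That target is destroyed with probability between $(1-\xi)\xi x_{A,j}$ and $\xi x_{A,j}$. In the Yes case, the partition gives

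$$\mathrm{OPT}\ge t\xi^d(1-2d\xi).\tag{16}$$

In the No case, fix $j$ and sort the numbers $x_{A,j}$ as $x_1\ge x_2\ge\cdots$. Put $e_i=(1-1/t)^{i-1}$. Each weapon is used at most once, so every partial sum of $x_i-e_i$ is at most $\xi t$. The weights $dx_i^{d-1}$ are non-increasing and lie in $[0,d]$. Convexity and summation by parts give

$$\sum_i(x_i^d-e_i^d)\le\sum_idx_i^{d-1}(x_i-e_i)\le d\xi t .$$

Also, $\sum_ie_i^d\le(1-(1-1/t)^d)^{-1}\le t/d+1$.

By the arithmetic–geometric mean inequality, asset $A$ contributes at most

$$\xi^d\Big[\prod_j(\xi+x_{A,j})-\xi^d\Big]\le\xi^d\Big[\frac1d\sum_jx_{A,j}^d+2^d\xi\sum_jx_{A,j}\Big].$$

Since $\sum_{A,j}x_{A,j}\le dt$, we obtain

$$\mathrm{OPT}\le t\xi^d\Big(\frac1d+\xi+d\xi+d2^d\xi\Big).\tag{17}$$

The ratio of (17) to (16) tends to $\frac1d$ as $\xi\to0$. ∎

**Corollary 1** *Assume P ≠ NP. For each fixed $d\ge40$, the supremum of the ratios achievable for $d$-WTA in deterministic polynomial time is $\frac1d$. For $2\le d<40$ it lies in $[\frac1{d+1},\frac1d]$. Both statements also hold when the objective is the expected surviving value.*

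*Remark 1*

1. The instances of Theorem 3 have $\zeta\le\xi^d$. Theorem 1 is thus asymptotically optimal as $\zeta\to0$, for every fixed $d\ge2$.
2. It is necessary to fix $d$. Take one asset, all $\pi_n=1$, and very small $p_{nm}$ proportional to given additive utilities. Then $f$ is, up to scaling and a constant factor, the $d$th power of the Nash social welfare of $d$ agents. That problem is APX-hard (Lee 2017). So when $d$ is part of the input, even the ratio $c^{-d}$ is NP-hard for some $c>1$.

## 5 Application examples

**Example 1** shows the limits of the simpler algorithms. Let all $\pi_n$ be 1 and all $p_{nm}$ be 0 or 1.

Suppose that an asset of value 1 has two targets, which require the weapons $m_1$ and $m_2$ respectively. A second asset, of value $\varepsilon$, has one target, which requires $m_1$. The greedy algorithm gives $m_1$ to the second asset and obtains $\varepsilon$. It therefore has no guarantee in terms of $d$ alone.

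Next, take assets $0,1,\dots,d$, each of value 1. Asset 0 has $d$ targets, and the $j$th can be destroyed by either $m_j$ or $m'_j$. Asset $j\ge1$ has one target, which only $m_j$ can destroy. Assigning just $m_1,\dots,m_d$ to the corresponding targets of asset 0 gives value 1, and no 1-move improves it. The optimum is $d+1$, so the analysis of Theorem 1 is tight at $\zeta=1$. A repair escapes this allocation: asset $j$ takes $m_j$ while asset 0 replaces it by $m_j'$.

**Example 2** concerns redundancy allocation. Several systems share a stock of components. Each system is a series of at most $d$ stages, and a stage works if at least one component installed in it works. Component $m$ works in stage $n$ independently with probability $p_{nm}$.

Maximizing the expected total value of the working systems is $d$-WTA with all $\pi_n=1$. Components already installed in stage $n$ are modelled by letting $\pi_n$ be the probability that they all fail. By Theorems 2 and 3, the approximation threshold of this problem is also $\frac1d$ for every fixed $d\ge40$, unless P = NP.

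## 6 Conclusions

For every fixed $d\ge40$, asset-based WTA with at most $d$ targets per asset can be approximated within $\frac1d-\varepsilon$ in polynomial time, while $\frac1d+\varepsilon$ is NP-hard. The algorithm needs no bound on the elemental curvature, and no fixed bound greater than 1 improves the threshold for the objective (1).

The exact threshold for $d<40$ remains open. Our proof needs $d$ large enough for the savings from an asset's $d$ targets to outweigh the constant factors lost in Lemma 6. It also remains open whether $\frac1d-\varepsilon$ can be reached with a running time whose degree is independent of $d$ and $\varepsilon$.
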